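\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PG}{\text{PG}}
\newcommand{\Ga}{\text{Ga}}
\newcommand{\Polya}{P\'{o}lya}

\title{Sampling weighted sums and random series: exact techniques with bounded
expected cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite or infinite series $\sum_i V_i\xi_i$ of independent terms can be sampled
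exactly while inspecting a bounded expected number of them. We prove this in
fixed dimension, for centered summands whose densities lie below a common bounded
envelope of finite variance and above a constant on known cubes. The densities
are seen only through accept/reject decisions, and the weights through three
simple queries. The cost in real-number operations and queries is uniform in the
weights; no shape constraint or central limit condition is imposed. Lower bounds
show that neither the variance condition nor the information about the means can
be dropped. As an application, after a one-time set-up, the exact transition of
the \Polya-Gamma Gibbs sampler for binary logistic regression can be simulated,
for every design, at an expected cost controlled by the number of predictors and
a weighted distance from a reference point. For regular designs this cost is
bounded in the sample size at stationarity.
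\end{abstract}

\tableofcontents

\section{Introduction}

\Polya-Gamma data augmentation \citep{psw} fits a logistic regression by
alternating two draws. Given the coefficients $\beta$, one draws independent
variables $\omega_i\sim\PG(b_i,x_i^T\beta)$, and given these one draws $\beta$ from
a Gaussian distribution. \cite{wps} set out to accelerate the first draw. The
work in it goes into three sums:
\begin{equation}
\label{eqn:three}
\PG(n,z)\sim\sum_{i=1}^n\PG(1,z),\qquad
\PG(b,z)\sim\sum_{j=1}^\infty\frac{\Ga(b,1)}{d_j},\qquad
\Omega=\sum_{i=1}^n\omega_i x_ix_i^T,
\end{equation}
where the terms are independent and $d_j=2\pi^2(j-1/2)^2+z^2/2$. For large $n$,
Windle et al.\ replace the first by the saddlepoint approximation of
\cite{daniels}. They truncate the second. The third is the only function of
$\omega$ that the Gaussian step uses, and it is assembled one observation at a time.

Each of these sums has the form $S=\sum_iV_i\xi_i$, with known weights $V_i$ and
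with summands $\xi_i$ that are easy to draw by accept/reject. We show that, under
mild conditions, these accept/reject samplers and the means of the summands
suffice to draw $S$ exactly at bounded expected cost (Theorem \ref{thm:main}). The
summands may be vectors, and they may be multimodal and differently distributed.
The weights may be equal, may decay geometrically, or may decay so slowly that the
series does not converge absolutely. They may also behave differently in
different directions.

The closest earlier work we know is that of \citet[\S XIV.4]{devroye86}, who samples
sums of identically distributed variables by rejection from a local limit bound.
That approach calls for the density or the characteristic function of the sum, and
\cite{devroye88} carries it out in constant expected time for uniform summands.
Exact samplers for infinite series have used additional structure, such as the
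recursion satisfied by a perpetuity \citep{blanchet} or a L\'evy density
\citep{chi}. For the third sum, \cite{johndrow} approximate $\Omega$ from a
subsample, which perturbs the Markov chain. \cite{cornish} keep the posterior
invariant at a cost per step that is bounded in $n$, using control variates and a
different kernel. In \S\ref{sec:pg} the kernel is the original one.

Our sampler first conditions on an event that makes the series nearly Gaussian.
It samples the center of the conditional law from an unbiased estimate of its
density. It reaches the tails by exponential tilting, and it cuts the tilted series
into a few pieces, each of which is a problem of the original kind. Tail proposals
are rare, so this recursion is a subcritical branching process.

These are results about complexity. The constants are very large and grow with
the dimension, and we make no claim that the sampler is competitive in practice.

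\section{The series}
\label{sec:series}

We count arithmetic on real numbers, comparisons, memory accesses, integer parts,
elementary functions and uniform variates at unit cost. The same goes for the
queries described in this section. Throughout, \emph{cost} means expected cost, and
$\preceq$ is the positive semidefinite order.

\begin{definition}[Accessible summands]
\label{def:summands}
Fix $\alpha,\rho>0$ and a bounded function $g\ge0$ on $\R^r$ with
$G=\int(1+|x|^2)g(x)\,dx<\infty$. Suppose that we can evaluate $g$ and draw from the
density $g^*(x)=(1+|x|^2)g(x)/G$. Independent vectors $\xi_i\in\R^r$ with densities
$f_i$ are \emph{accessible} if
\begin{enumerate}
\item[(S1)] $f_i\le g$, and given $i$ and $x$ with $g(x)>0$ we can flip a coin whose
  probability of heads is $f_i(x)/g(x)$;
\item[(S2)] given $i$ we can find $c_i$ such that $f_i\ge\alpha$ on the cube
  $c_i+[-\rho,\rho]^r$.
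\end{enumerate}
\end{definition}

The coin in (S1) is the decision made by an accept/reject sampler. We never need
the value of $f_i$.

Let $V_1,V_2,\ldots$ be a finite or infinite sequence of $d\times r$ matrices with
$\sum_i|V_i|^2<\infty$, where $|\cdot|$ is the Frobenius norm. For a set of indices
$A$ and a matrix $P\succeq0$, put
\[
\Lambda_A=\sum_{i\in A}V_iV_i^T,\qquad |V_i|_P^2=\tr(V_i^TPV_i),\qquad
B_P(A)=\sum_{i\in A}|V_i|_P^2 .
\]
An \emph{interval} is a finite or infinite set of consecutive indices.

\begin{definition}[Accessible weights]
\label{def:weights}
The weights are \emph{accessible with constant} $K\ge1$ if, for any interval $I$, we
can
\begin{enumerate}
\item[(W1)] obtain a matrix $\Sigma_I$ with
  $\Sigma_I\preceq\Lambda_I\preceq K\Sigma_I$;
\item[(W2)] given $P\succeq0$ with $\tr(P\Sigma_I)>0$, make a draw that returns
  $i\in I$ with probability $|V_i|_P^2/(K\tr(P\Sigma_I))$, and returns nothing with
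  the remaining probability;
\item[(W3)] obtain a set $H\subset I$ of at most $K$ indices such that
  $\max_{i\in I}|V_i^Tu|\le K\max_{i\in H}|V_i^Tu|$ for all $u\in\R^d$.
\end{enumerate}
\end{definition}

Query (W2) is length-squared sampling in the sense of \cite{fkv}. The set in (W3)
plays the part of a barycentric spanner \citep{ak}, and we call it a \emph{spanner}.

An \emph{estimator} of a quantity will always mean an unbiased one, of which we can
draw independent copies. Its cost is $O(1)$ unless we say otherwise, and bounds on
it hold almost surely. The letters $c$ and $C$ denote positive constants that
depend only on $d,r,\alpha,\rho,g$ and $K$, and may change from line to line.

\begin{theorem}
\label{thm:main}
Let the summands and the weights be accessible. Suppose that, for a given matrix
$Q_0\succeq0$, each mean $\E\xi_i$ has an estimator of norm at most $|V_i|_{Q_0}$.
Then
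\[
S=\sum_iV_i\xi_i
\]
can be sampled exactly at cost at most $C(1+B)$, where $B=\sum_i|V_i|_{Q_0}^2$. In
particular, if the summands have mean zero, then the cost is at most $C$.
\end{theorem}

The series converges unconditionally in $L^2$, since the variances are bounded and
$\sum_i|V_i|\,|\E\xi_i|<\infty$. We prove the theorem in \S\ref{sec:estimators} and
\S\ref{sec:sampler}. First we check that the queries about the weights are easy to
answer.

\begin{fact}
\label{fact:weights}
\leavevmode
\begin{enumerate}
\item For accessible weights, (W1)--(W3) extend to a disjoint union $A$ of $m$
  intervals at cost $O(m)$. The spanner has at most $d$ indices, and its constant
  $C$ does not depend on $m$.
\item The queries take $O(1)$ ordinary operations in the following cases:
  $V_1,\ldots,V_n$ all equal to the identity; scalar weights $V_i=\phi^i$ with
  $0<\phi<1$; and scalar weights, each computable at unit cost, with
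  $\kappa^{-1}\le|V_i|(i+a)^\gamma\le\kappa$ for known $a\ge0$, $\gamma>1/2$ and
  $\kappa$. In the first two cases $K=1$. In the third, $K$ depends only on $\gamma$
  and $\kappa$.
\item Every list of $n$ weights is accessible, with $K$ depending only on $d$ and $r$.
  The queries take $O(1)$ operations after a set-up of cost $O(n^2)$, or $O(\log n)$
  operations after a set-up of cost $O(n\log n)$.
\end{enumerate}
\end{fact}

\begin{proof}
Given finitely many vectors in $\R^d$, choose a longest one, project all of them on
its orthogonal complement, and repeat. This selects at most $d$ vectors in linear
time. By induction on $d$, each given vector is a combination of the selected ones
with coefficients of total absolute value at most $2^d-1$. Applied to the columns
of finitely many $V_i$, this \emph{greedy selection} gives a spanner of at most $d$
indices, with constant $2^d\sqrt r$.

For item (1), let $\Sigma_A$ be the sum of the $\Sigma_I$. To make a draw, choose an
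interval with probability proportional to $\tr(P\Sigma_I)$ and apply (W2) to it. To
get a spanner, apply greedy selection to the union of the $m$ spanners.

For item (2), the first index of an interval is a spanner. In the first two cases
$\Lambda_I$ is explicit, and (W2) is a uniform or truncated geometric draw. In the
third, take $\Sigma_I$ to be a small multiple of the integral of $(x+a)^{-2\gamma}$
over $\bigcup_{i\in I}[i,i+1)$. Draw $x$ from the corresponding density by
inversion, and retain $\lfloor x\rfloor$ with the required probability.

For item (3), partial sums give $\Sigma_I=\Lambda_I$, and bisection on them answers
(W2) in $O(\log n)$ steps. Store a spanner for every dyadic block. An interval is a
union of $O(\log n)$ blocks, so one more greedy selection answers (W3).

For queries in constant time, consider all intervals $J$ whose length is a power of
two. Their total length is $O(n^2)$. For each, store a spanner and an alias table
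\citep{walker} for the scores $\ell_{iJ}=\tr(V_i^T\Lambda_J^+V_i)$, $i\in J$, where
$+$ denotes the pseudoinverse. These scores sum to at most $d$, and
$V_iV_i^T\preceq\ell_{iJ}\Lambda_J$. Any $I$ is the union of two such intervals,
possibly overlapping. The union of their spanners answers (W3). An equal mixture of
their nonzero tables proposes $i$ with a known probability $q_i$ such that
$|V_i|_P^2\le2d\,q_i\tr(P\Lambda_I)$. Thinning then answers (W2) when $K\ge2d$.
\end{proof}

\section{Bounded estimators}
\label{sec:estimators}

An accept/reject sampler remains exact when the target density is replaced by a
nonnegative estimator that stays below the envelope. This section collects the
tools we need to build such estimators.

\subsection{Restricting the range of an estimator}

We use the linear Bernoulli factory of \cite{huber}. Given $a>1$ and a coin of
unknown probability $p$ with $ap\le1/2$, it produces a coin of probability $ap$ using
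$O(a)$ flips and operations on average. The device below, which projects a sample
mean and restores the bias with a factory, is also used by \cite{pln}.

\begin{lemma}
\label{lem:range}
Let $W$ be a complex estimator with $|W|\le M$, whose mean is known to lie in a
closed disc or a closed real interval $F$. For $0<\eta\le M$ there is an estimator
with the same mean that takes values within distance $\eta$ of $F$. It uses
$O((M/\eta)^3)$ copies of $W$ and operations on average. It is real if $W$ and $F$
are.
\end{lemma}

\begin{proof}
Let $\bar W$ be the average of $\lceil(8M/\eta)^2\rceil$ copies, let $\Pi$ be the
point of $F$ nearest to it, and put $Z=\bar W-\Pi$. Since $|Z|\le|\bar W-\E W|$, we
have $|Z|\le2M$ and $\E|Z|\le\eta/8$. Write $Z=Z_1-Z_2+\ii Z_3-\ii Z_4$ in terms of
positive and negative parts. Each fresh copy of $Z_j$ gives a coin of probability
$\E Z_j/(2M)\le\eta/(16M)$. The factory with $a=8M/\eta$ then gives
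$J_j\in\{0,1\}$ with $(\eta/4)\E J_j=\E Z_j$. Return
$\Pi+(\eta/4)(J_1-J_2+\ii J_3-\ii J_4)$.
\end{proof}

\subsection{Cutting the series and estimating products}

\begin{lemma}
\label{lem:cut}
Let $A$ be a union of $m$ intervals, let $P\succeq0$ and $\eta>0$, and put
$N=B_P(A)/\eta$. At cost $O(m+N)$ we can partition $A$ into at most $CN$
\emph{loose} indices and at most $1+CN$ \emph{groups}, each group having $B_P\le\eta$.
The groups consist of at most $m+CN$ intervals in all.
\end{lemma}

\begin{proof}
For an interval $I$, the known number $\bar B(I)=K\tr(P\Sigma_I)$ lies between
$B_P(I)$ and $KB_P(I)$. While some interval has $\bar B(I)>\eta/2$, apply (W2) to it
until an index appears, which takes at most $K$ attempts on average. Declare that
index loose, cutting the interval in two.

An interval of mass $x=B_P(I)$ is cut only if $x>x_0=\eta/(2K)$. Lay the masses
$|V_i|_P^2$ end to end and select the index by a uniform point $U\in[0,x]$. The two
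parts then have masses at most $U$ and $x-U$. The nondecreasing function
$\tau(x)=(2x/x_0-1)\one\{x>x_0\}$ satisfies
\[
\tau(x)=1+\frac2x\int_0^x\tau(y)\,dy,\qquad x>x_0 .
\]
By induction on the number of generations of cuts, $\tau(x)$ bounds the expected
number of cuts. For $A$ that number is therefore at most $2B_P(A)/x_0$. Start afresh
whenever the count exceeds $4K\tr(P\Sigma_A)/x_0$, a threshold that is at most $CN$.
By Markov's inequality a restart has probability at most $1/2$.

Finally, put the intervals into groups one at a time, closing a group as soon as its
total $\bar B$ exceeds $\eta/2$. Each group has total at most $\eta$, and at most
$2KN$ groups are closed.
\end{proof}

The next construction is a version of the Poisson estimator; see \cite{beskos}.

\begin{lemma}
\label{lem:product}
Let $A$ be a union of $m$ intervals with $B_P(A)\le1$. If each complex number $D_i$,
$i\in A$, has an estimator $\hat D_i$ bounded by $C_1|V_i|_P^2$, for a constant $C_1$,
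then $\prod_{i\in A}(1+D_i)$ has an estimator of cost $O(m)$ bounded by $e^{C_1K}$.
\end{lemma}

\begin{proof}
Since $\tr(P\Sigma_A)\le1$, we can thin (W2) so that it returns $i$ with probability
$|V_i|_P^2/K$. Make a Poisson number of such draws, with mean $C_1K$. Return zero if
a draw fails or an index is repeated. Otherwise return $e^{C_1K}$ times the product
of $\hat D_i/(C_1|V_i|_P^2)$ over the indices drawn. The mean is
\[
\sum_{j\ge0}\frac1{j!}\sum_{i_1,\ldots,i_j\text{ distinct}}D_{i_1}\cdots D_{i_j}
=\prod_{i\in A}(1+D_i). \qedhere
\]
\end{proof}

\subsection{Tilted summands}

The summands need not have exponential moments, so we truncate when we tilt. For
$\Theta\in\R^d$ and $Q\succeq\Theta\Theta^T$, define
\[
w_i(x)=e^{\Theta^TV_ix}\,\one\{|V_i|_Q|x|\le1\},\qquad
z_i=\int w_if_i,\qquad f_i^{Q,\Theta}=w_if_i/z_i .
\]
The exponent lies in $[-1,1]$ wherever $w_i>0$. The sampler will update $Q$ and
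$\Theta$ many times, so it matters that the constants below do not depend on them.

\begin{lemma}
\label{lem:tilt}
There is a constant $\delta_0>0$ such that, if
$\Delta_i:=|V_i|_{Q_0+Q}\le\delta_0$, then $f=f_i^{Q,\Theta}$ has the following
properties.
\begin{enumerate}
\item $f\ge\alpha/5$ on the cube of (S2), and $f(x)$ has an estimator in $[0,Cg(x)]$.
  We can draw from $f$ at cost $O(1)$.
\item The mean of $f$ has an estimator bounded by $C\Delta_i$.
\item Let $\varphi$ be the characteristic function of $f$. Then $\varphi(s)-1$ has an
  estimator bounded by $C(\Delta_i^2+|s|^2)$. If $|s|\le|V_i|_Q$, the same holds for
  $\int e^{s^Tx}f(x)\,dx-1$.
\item $|\varphi(s)|\le\exp(-c\min\{1,|s|^2\})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a density $u$ has estimators $\hat u(x)\in[0,Cg(x)]$, as $f_i$ does by
(S1). Rejection from $g^*$ then samples $u$ at cost $O(1)$. Moreover, if $X\sim g^*$
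and $h$ is a function that we can evaluate, then
\begin{equation}
\label{eqn:integrate}
\frac{h(X)\hat u(X)}{g^*(X)}\ \text{ estimates }\int hu
\ \text{ and is bounded by }\ C\sup_x\frac{|h(x)|}{1+|x|^2}.
\end{equation}

We have $|w_i(x)-1|\le2\Delta_i|x|$ for all $x$. Hence $1-z_i$ has an estimator $Y$
bounded by $C\Delta_i$, which is at most $1/2$ when $\delta_0$ is small. Choose
$j\ge0$ with probability $2^{-j-1}$ and form $2\prod_{l\le j}(2Y_l)$ from independent
copies. This estimates $1/z_i\in[2/3,2]$ and is bounded by $2$. Lemma
\ref{lem:range} turns it into an estimator in $[0,3]$. Multiplying by $w_i(x)$ and by
an independent estimator of $f_i(x)$ gives the estimator in item (1).

The cubes lie in a fixed bounded set, because $\alpha(2\rho)^r|c_i|^2\le G$. For
small $\delta_0$ they escape the truncation, and $f\ge2\alpha/(3e)\ge\alpha/5$ on them.

Item (2) follows from (\ref{eqn:integrate}) and the identity
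\[
\int xf(x)\,dx=\frac1{z_i}\Big[\E\xi_i+\int x\,(w_i(x)-1)f_i(x)\,dx\Big].
\]
For item (3), estimate the linear term by item (2) and the remainder by
(\ref{eqn:integrate}). Here we use $|e^{\ii y}-1-\ii y|\le y^2/2$ for real $y$, and
$|e^y-1-y|\le y^2$ for $|y|\le1$.

Finally, $f$ contains the uniform law on its cube as a mixture component of weight at
least $c$. So item (4) follows from
\begin{equation}
\label{eqn:sinc}
|y^{-1}\sin y|\le(1+y^2/3)^{-1/2}.
\end{equation}
This inequality says that $\sin^{-2}y\ge y^{-2}+1/3$. It is clear for $|y|\ge\pi$, and
for $|y|<\pi$ it follows from the Laurent series of $\sin^{-2}y$, whose coefficients
are nonnegative.
\end{proof}

\section{An exact sampler for the series}
\label{sec:sampler}

The sampler has three tuning constants: a small $\eps>0$, a large $R$, and a large
integer $k\ge\max\{K,d+9\}$. They will be chosen in that order. Until they are
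chosen, $c$ and $C$ do not depend on them, although bounds written $O(\cdot)$ may.

\begin{definition}
A \emph{task} is a triple $(A,Q,\Theta)$ in which $A$ is a finite union of intervals,
$Q\succeq\Theta\Theta^T$, and $B_{Q_0+Q}(A)\le\eps^2$. To \emph{solve} it is to draw
$\sum_{i\in A}V_i\xi_i$ with independent $\xi_i\sim f_i^{Q,\Theta}$.
\end{definition}

We take $\eps\le\delta_0$, so that Lemma \ref{lem:tilt} applies to every summand of a
task. We first show how to solve a task, assuming that the tasks it creates are
solved exactly. That assumption is removed in \S\ref{sec:recap}.

\subsection{Flattening the weights}
\label{sec:flatten}

A few large weights may keep the series far from Gaussian. With positive
probability, however, each of the corresponding summands is itself a sum of many
small terms. We expose this event by splitting off a mixture component, in the
manner of \cite{nummelin}.

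Let $h_k$ be the density of the average of $k$ independent uniform points of
$[-\rho,\rho]^r$. It is a bounded and explicit piecewise polynomial. Choose
$\zeta=\zeta(k)\in(0,1/2]$ with $\zeta h_k\le\alpha/10$, and write
\[
f_i^{Q,\Theta}(x)=\zeta h_k(x-c_i)+(1-\zeta)\tilde f_i(x).
\]
Call $i$ \emph{marked} if $\xi_i$ comes from the first component. We can draw from
$\tilde f_i$ at cost $O(1)$. Indeed, on the cube it is at least $\alpha/10$ and has a
bounded estimator, which Lemma \ref{lem:range} makes nonnegative. Since $g\ge\alpha$
there, $\tilde f_i(x)$ has an estimator in $[0,Cg(x)]$ for every $x$.

Now repeat the following attempt. If $\Sigma_A=0$, there is nothing left to draw.
Otherwise apply Lemma \ref{lem:cut} with $P=\Sigma_A^+$ and $\eta=k^{-3}$. Let $H$
consist of the loose indices and a spanner of $A$, and let $L=A\setminus H$. Mark each
index of $H$ independently with probability $\zeta$. If all are marked, stop. If not,
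draw every $\xi_i$, $i\in H$, from its chosen component, add these terms to a running
total, replace $A$ by $L$, and try again.

Since $B_P(A)\le Kd$, we have $|H|\le Ck^3$. Whatever the past, an attempt therefore
succeeds with probability at least $\zeta^{Ck^3}$, and it creates at most $Ck^3$ new
intervals. If the task begins with $m$ intervals, this stage costs $O(m)$ and ends
with $m+O(1)$ intervals on average. The summands in the final $L$ have not been
inspected, so they keep their laws and their independence.

After a success, add $\sum_HV_ic_i$ to the running total. It remains to draw
\begin{equation}
\label{eqn:flat}
\sum_{i\in H}V_iU_i+\sum_{i\in L}V_i\xi_i,\qquad U_i\sim h_k .
\end{equation}
Put $\Gamma=\Sigma_L+\Lambda_H/k$. Then
$\Gamma\succeq\Lambda_A/k\succeq\Sigma_A/k$, and these three matrices have the same
range. Restrict to that range and choose coordinates in which $\Gamma$ is the
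identity, transforming $Q_0$, $Q$ and $\Theta$ accordingly. The queries about the
weights are unaffected by such a change. We continue to write $d$ for the dimension,
which may have dropped. In these coordinates,
\begin{equation}
\label{eqn:normal}
\Sigma_L+\frac{\Lambda_H}k=I_d,\qquad |V_i|\le\frac1k\ \ (i\in L),\qquad
\max_{i\in L}|V_i^Tu|\le C\max_{i\in H}|V_i^Tu|\ \ (u\in\R^d).
\end{equation}

\subsection{Removing the large terms}
\label{sec:large}

Set $Q'=2Q+2\eps^2I_d$. Then
\begin{equation}
\label{eqn:budget}
Q'\succeq(\Theta+\theta)(\Theta+\theta)^T\ \text{ for }|\theta|\le\eps,\qquad
B_{Q_0+Q'}(L)\le2(1+Kd)\eps^2 .
\end{equation}
Take $\eps$ small enough that the last bound is at most $\min\{1,\delta_0^2\}$.

For $L'\subset L$ and $|\theta|\le\eps$, we can now \emph{delegate} the draw of
$\sum_{L'}V_i\xi_i$ with $\xi_i\sim f_i^{Q',\Theta+\theta}$. To do so, apply Lemma
\ref{lem:cut} to $L'$ with $P=Q_0+Q'$ and $\eta=\eps^2$. Draw the loose terms directly,
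and treat each group as a new task. By (\ref{eqn:budget}), a delegation creates at
most $C$ tasks and at most $C$ additional intervals. The first bound is independent
of $\eps$, $R$, $k$ and the number of intervals in $L'$.

Call $i\in L$ \emph{large} if $|V_i|_{Q'}|\xi_i|>1$. We find all large terms by thinning.
Use (W2) to generate a Poisson process on $L$ with intensities
$\lambda_i=C_2|V_i|_{Q'}^2$. For each index that is hit at least once, draw $X\sim g^*$
and declare the index large, with $\xi_i=X$, with probability
\[
\one\{|V_i|_{Q'}|X|>1\}\,\frac{\hat f(X)}{g^*(X)(1-e^{-\lambda_i})}.
\]
Here $\hat f$ is the estimator of $f_i^{Q,\Theta}$ from Lemma \ref{lem:tilt}. On the
indicated event, $\hat f(X)/g^*(X)\le C|V_i|_{Q'}^2$. The expression is thus at most one
if $C_2$ is a large enough constant and $\eps$ is so small that
$\sum_L\lambda_i\le1$. Different indices are treated independently, so the large
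indices and their values have the correct joint law. Their expected number is at
most $C\eps^2$.

Given the outcome, the other summands in $L$ are independent with densities
$f_i^{Q',\Theta}$. If some index is large, we finish by adding the large terms, drawing
the $U_i$, and delegating the rest with $\theta=0$. Otherwise we must draw the variable
$Y$ given by (\ref{eqn:flat}) with $\xi_i\sim f_i^{Q',\Theta}$. The next two subsections
concern $Y$, and in them $m\ge1$ bounds the number of intervals in $L$.

\subsection{The center}

We estimate the density of $Y$ by importance sampling in its inversion integral, as
\cite{dey} and \cite{voldoire} do when the transform is known. Here the transform
must be estimated too, and its estimator must decay almost surely. Put $q=d+9$.

\begin{lemma}
\label{lem:cf}
The characteristic function $\varphi_Y(t)$ has an estimator of cost $O(m(1+|t|)^8)$
that is bounded by $C(1+|t|)^{-q}$.
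\end{lemma}

\begin{proof}
Let $s_i=V_i^Tt$. The factor of $\varphi_Y(t)$ that comes from $H$ is explicit. By
(\ref{eqn:sinc}) its modulus is at most $(1+ck^{-2}\sum_H|s_i|^2)^{-k/2}$.

Apply Lemma \ref{lem:cut} to $L$ with $P=Q_0+Q'+tt^T$ and $\eta=1$. This gives
$\nu\le C(1+|t|^2)$ pieces, counting both loose indices and groups. The factor of a
loose index $i$ is estimated by $e^{\ii s_i^T\xi_i}$, and its modulus is at most
$\exp(-c\min\{1,|s_i|^2\})$. The factor of a group $J$ has an estimator bounded by $C$,
by Lemmas \ref{lem:product} and \ref{lem:tilt}(3). Since $|s_i|\le1$ on $J$, Lemma
\ref{lem:tilt}(4) shows that its modulus is at most $\exp(-c\,t^T\Sigma_Jt)$.

Thus the $j$th factor lies in a disc about zero of known radius $a_j\in[e^{-c},1]$.
Lemma \ref{lem:range} provides an estimator of it bounded by $a_j+1/\nu$. Multiply
independent estimators of all the factors. The cost is $O(\nu^3(m+\nu))$. Since
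$\prod_j(a_j+1/\nu)\le C\prod_ja_j$ and $t^T\Sigma_Jt\ge K^{-1}\sum_J|s_i|^2$, the
result is bounded by
\begin{equation}
\label{eqn:decay}
C\Big(1+\frac c{k^2}\sum_{i\in H}|s_i|^2\Big)^{-k/2}
\exp\Big(-c\sum_{i\in L}\min\{1,|s_i|^2\}\Big).
\end{equation}

Write $t=|t|u$ with $|u|=1$. By (\ref{eqn:normal}), either $\sum_H|V_i^Tu|^2\ge k/2$ or
$\sum_L|V_i^Tu|^2\ge1/2$. In the first case (\ref{eqn:decay}) is at most
\[
C(1+c|t|^2/k)^{-k/2}\le C(1+c|t|^2/q)^{-q/2}.
\]
In the second case let $\lambda=\max_L|V_i^Tu|$, so that $0<\lambda\le1/k$. The sum in
the exponent is at least $\frac12\min\{|t|^2,\lambda^{-2}\}$, which suffices when
$|t|\le1/\lambda$. When $|t|>1/\lambda$, the spanner property gives
$k^{-2}\sum_H|s_i|^2\ge c\lambda^4|t|^2$. Then (\ref{eqn:decay}) is at most
\[
C|t|^{-q}\lambda^{-2q}e^{-c/\lambda^2}\le C|t|^{-q}. \qedhere
\]
\end{proof}

In particular $|\varphi_Y(t)|\le C(1+|t|)^{-q}$, with $C$ independent of $k$. So $Y$ has
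a continuous density $p_Y\le C$.

\begin{proposition}
\label{prop:center}
There is a constant $C_3$ with the following property. For each $R$ we can choose
$k$, uniformly over tasks and over outcomes of \S\ref{sec:flatten}, so that for every
$x\in[-R,R]^d$ the value $p_Y(x)$ has an estimator in $[0,C_3]$ of cost $O(m)$.
\end{proposition}

\begin{proof}
We first bound $p_Y$ from below. By Lemma \ref{lem:tilt}(1), the covariance matrices of
the $\xi_i$ lie between $cI_r$ and $CI_r$. The covariance matrix of $U_i$ is
$\rho^2I_r/(3k)$. By (\ref{eqn:normal}), that of $Y$ therefore lies between $cI_d$ and
$CI_d$. Lemma \ref{lem:tilt}(2), the Cauchy--Schwarz inequality and (\ref{eqn:budget})
give $|\E Y|\le C$. Choose $c_R\in(0,1]$ so that all Gaussian densities with such means
and covariances exceed $2c_R$ on $[-R,R]^d$.

Consider any sequence of variables $Y$ of this kind with $k\to\infty$. Pass to a
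subsequence along which the dimension is constant and the means and covariances
converge. Expand each $U_i$ into its $k$ uniform terms. By (\ref{eqn:normal}), all
coefficients in the resulting series have norm at most $C/\sqrt k$, and their squared
norms sum to at most $C$. The variables they multiply are uniformly square
integrable, since each is uniform on a fixed cube or has density at most $Cg$. So
Lindeberg's condition holds, and $\varphi_Y$ converges pointwise to a Gaussian
characteristic function. By Lemma \ref{lem:cf} and dominated convergence, $p_Y$
converges uniformly to the Gaussian density. It follows that $p_Y\ge c_R$ on
$[-R,R]^d$ for every such $Y$ once $k$ is large enough.

Now draw $T$ from the density $\tau(t)\propto(1+|t|^2)^{-q/2}$. This is the law of a
standard Gaussian vector divided by an independent $\chi_9$ variable. With
$\hat\varphi_Y$ from Lemma \ref{lem:cf},
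\[
(2\pi)^{-d}\operatorname{Re}\big(e^{-\ii x^TT}\hat\varphi_Y(T)\big)\big/\tau(T)
\]
estimates $p_Y(x)$ and is bounded by $C$. Its cost is $O(m)$, because $\E|T|^8<\infty$.
Apply Lemma \ref{lem:range} with $F=[c_R,C]$ and $\eta=c_R$.
\end{proof}

\subsection{The tails}
\label{sec:tails}

Outside the cube we have no lower bound on $p_Y$, which may even vanish. There we
propose from an exponential tilt of the law of $Y$ itself.

\begin{lemma}
\label{lem:tail}
Let $|\theta|=\eps$, with $\eps$ small enough. Then $M(\theta)=\E e^{\theta^TY}$ has an
estimator in $[0,3]$ of cost $O(m)$. One delegation and $O(1)$ further operations
produce a draw from the density $e^{\theta^Tx}p_Y(x)/M(\theta)$.
\end{lemma}

\begin{proof}
The terms in $H$ contribute an explicit factor to $M(\theta)$. It lies between $1$ and
\[
\exp\big(\rho^2\theta^T\Lambda_H\theta/(6k)\big)\le e^{C\eps^2}.
\]
For $i\in L$ we have $|V_i^T\theta|\le|V_i|_{Q'}$. By Lemma \ref{lem:tilt}(3), the factor
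of $i$ is $1+D_i$, where $D_i$ has an estimator bounded by $C|V_i|^2_{Q_0+Q'}$. The same
Taylor bound at $2\theta$ shows that the exponentials of the partial sums of $\theta^TY$
are bounded in $L^2$. Hence $M(\theta)$ is the product of these factors, and tilting
$Y$ is the same as tilting each of its terms.

By (\ref{eqn:budget}), $\sum_L|D_i|\le C\eps^2$, so $M(\theta)\in[1/2,2]$ for small $\eps$.
Lemmas \ref{lem:product} and \ref{lem:range} give the estimator. Under the tilt, the
uniform coordinates that make up the $U_i$ become truncated exponentials, which we
draw by inversion. The summands in $L$ acquire the densities $f_i^{Q',\Theta+\theta}$,
and we delegate their sum.
\end{proof}

Let $\theta_1,\ldots,\theta_{2d}$ be the coordinate vectors multiplied by $\pm\eps$. For
$x\notin[-R,R]^d$, put $x$ in $E_j$ if $j$ is the first index with
$\theta_j^Tx>\eps R$. Set
\[
Z_0=C_3(2R)^d,\qquad Z_1=\cdots=Z_{2d}=3e^{-\eps R},\qquad Z=\sum_{j=0}^{2d}Z_j .
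\]
To draw $Y$, repeat the following round until a proposal is accepted.
\begin{enumerate}
\item Choose $j$ with probability $Z_j/Z$.
\item If $j=0$, draw $X$ uniformly from $[-R,R]^d$. Accept it with probability
  $\hat p_Y(X)/C_3$, using Proposition \ref{prop:center}.
\item If $j>0$, use Lemma \ref{lem:tail} to draw $X$ from the $\theta_j$-tilted law and,
  independently, an estimate $\hat M$ of $M(\theta_j)$. Accept $X$ with probability
  \[
  \one\{X\in E_j\}\,e^{\eps R-\theta_j^TX}\,\hat M/3 .
  \]
\end{enumerate}
On the cube and on each $E_j$, a round accepts a point in $dx$ with probability
$p_Y(x)\,dx/Z$. The output therefore has density $p_Y$, and the expected number of
rounds is $Z$. The expected number of tail proposals is $6de^{-\eps R}$.

\subsection{Recapitulation}
\label{sec:recap}

To solve a task:
\begin{enumerate}
\item Flatten the weights as in \S\ref{sec:flatten}, keeping a running total of the terms
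  removed.
\item Look for large terms as in \S\ref{sec:large}. If there are any, finish by
  delegation.
\item Otherwise draw $Y$ by the accept/reject procedure of \S\ref{sec:tails}.
\item Return to the original coordinates and add the running total.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider a task with $m$ intervals, and suppose that the tasks it creates, its
\emph{children}, are solved exactly. We have shown that its output is then exact, and
that its cost apart from the children is $O(m)$. Given the outcome of the flattening
stage, the expected number of delegations is at most
\[
C\eps^2+6de^{-\eps R},
\]
and each delegation has at most $C$ children. Choose $\eps$, and then $R$, so that the
expected numbers of delegations and of children are both at most $1/4$. Then choose $k$
by Proposition \ref{prop:center}. One choice serves all dimensions up to the original
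$d$.

The children of one delegation share the intervals of $L$, with one more for each large
index and at most $C$ others. So the expected total number of intervals among all
children is at most $m/4+m_0$, where $m_0$ is a constant now that $\eps$, $R$ and $k$ are
fixed. Call $m+4m_0$ the \emph{size} of the task. The expected total size of its
children is at most
\[
(m/4+m_0)+\tfrac14\cdot4m_0\le\tfrac12(m+4m_0).
\]

Now run the recursion from a task of size $s$, but let an ideal device solve the tasks
at depth $D$ exactly and for free. By induction upward from depth $D$, every task in
this modified procedure halts almost surely with the correct law. Each task uses fresh
randomness once it is created, so the expected total size at depth $j\le D$ is at most
$2^{-j}s$. The total cost is therefore $O(s)$, uniformly in $D$, and depth $D$ is reached
with probability at most $2^{-D}s$.

The true and modified procedures coincide unless depth $D$ is reached. Letting
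$D\to\infty$, we see that the true procedure halts almost surely and has the correct
law. By monotone convergence its cost is $O(s)=O(m)$.

Finally, apply Lemma \ref{lem:cut} to the whole index set with $P=Q_0$ and $\eta=\eps^2$.
Draw the $O(B)$ loose terms directly from their densities $f_i$. Each group $A$ gives a
task $(A,0,0)$, for which $f_i^{0,0}=f_i$. The groups contain $O(1+B)$ intervals in all,
so the total cost is $O(1+B)$.
\end{proof}

\section{Sampling the \Polya-Gamma sums}
\label{sec:pg}

We will use a standard property of log-concave densities \citep[see][\S5]{lv}. There
are universal constants such that every such density on $\R$ with mean zero and
variance one satisfies
\begin{equation}
\label{eqn:lc}
c\,\one\{|x|\le c\}\le f(x)\le Ce^{-c|x|}.
\end{equation}
Log-concavity serves only to verify Definition \ref{def:summands}.

\subsection{Convolution powers and infinite series}

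\begin{corollary}
\label{cor:series}
Let the $\xi_i$ be accessible with mean zero, and scalar in items (2) and (3). The
following can be sampled exactly in a bounded expected number of ordinary operations
and queries about the summands:
\begin{enumerate}
\item $\xi_1+\cdots+\xi_n$, uniformly in $n$;
\item $\sum_{i\ge1}\phi^i\xi_i$, uniformly in $0<\phi<1$;
\item $\sum_{i\ge1}V_i\xi_i$ for the power-law weights of Fact \ref{fact:weights}(2), with
  any fixed $\gamma>1/2$ and $\kappa$, uniformly in $a$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main} with Fact \ref{fact:weights}(2).
\end{proof}

For identically distributed summands, item (2) gives the stationary law of a
first-order autoregression at a cost that stays bounded as the chain mixes more and
more slowly. When $\gamma\le1$, item (3) concerns series that do not converge
absolutely, such as those defining long-memory linear processes.

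Item (3) also covers the first two sums in (\ref{eqn:three}). For real $b\ge1$, a
standardized $\Ga(b,1)$ variable satisfies (\ref{eqn:lc}), and $1/d_j$ is within constant
factors of $(j+|z|)^{-2}$. The mean of the series is $b\mu(z)$, where
$\mu(z)=\tanh(z/2)/(2z)$ and $\mu(0)=1/4$. If the gamma function is available at unit
cost, the untruncated series can therefore be drawn at a cost bounded over all $b\ge1$
and all $z$.

\subsection{A Gibbs step}

Consider responses $y_i\in\{0,1\}$, predictors $x_i\in\R^p$ for $i\le n$, and a Gaussian
prior with mean $\beta_0$ and precision $P_0$. From $\beta$, the sampler of \cite{psw}
draws $\omega_i\sim\PG(1,x_i^T\beta)$ and moves to
\[
\beta'\sim N\Big((P_0+\Omega)^{-1}\Big[P_0\beta_0+\sum_i(y_i-\tfrac12)x_i\Big],\
(P_0+\Omega)^{-1}\Big).
\]
The vector in brackets can be computed once, so it is enough to draw $\Omega$.

\begin{theorem}
\label{thm:gibbs}
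Fix $p$. For any design and any reference point $\hat\beta\in\R^p$, put
\[
D(\beta)=\sum_{i=1}^n\frac{(x_i^T(\beta-\hat\beta))^2}{1+|x_i^T\hat\beta|}.
\]
After a set-up of $O(n^2)$ operations, the transition from any $\beta$ can be simulated
exactly in $O(1+D(\beta))$ expected operations. With a set-up of $O(n\log n)$
operations, the bound is $O((1+D(\beta))\log n)$. The implied constants depend only on
$p$.
\end{theorem}

\begin{proof}
By (\ref{eqn:three}), $\PG(1,z)$ is a sum of independent exponentials, so it is
log-concave. Its variance $\sigma^2(z)=\sum_jd_j^{-2}$ is within constant factors of
$(1+|z|)^{-3}$. Its mean $\mu(z)=\sum_jd_j^{-1}$ satisfies $\mu'(z)=-z\sigma^2(z)$. Put
\[
\psi_i=x_i^T\beta,\qquad\hat\psi_i=x_i^T\hat\beta,\qquad l_i=1+|\hat\psi_i|,\qquad
\delta_i=l_i^{-1/2}(\psi_i-\hat\psi_i),
\]
and define
\[
\xi_i=l_i^{3/2}\big(\omega_i-\mu(\hat\psi_i)\big),\qquad
V_i=\big(l_i^{-3/2}\operatorname{vec}(x_ix_i^T),\ l_i^{-1/2}x_i\big)\in\R^{p^2+p}.
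\]
The first block of $\sum_iV_i\xi_i$ is $\Omega-\sum_i\mu(\hat\psi_i)x_ix_i^T$. Neither the
subtracted matrix nor the weights depend on $\beta$, so the set-up of Fact
\ref{fact:weights}(3) is done once. The second block is included so that
$\delta_i=V_i^Tu$ for $u=(0,\beta-\hat\beta)$. Note that $\sum_i\delta_i^2=D(\beta)$.

Apply Lemma \ref{lem:cut} with $P=uu^T$ and $\eta=1/4$. Draw the $O(D(\beta))$ loose
variables with the $\PG(1,z)$ sampler of \cite{psw}, whose cost is bounded in $z$. There
remain $O(1+D(\beta))$ intervals, on which $|\delta_i|\le1/2$. For these indices,
$1+|z|\in[l_i/2,3l_i/2]$ for all $z$ between $\hat\psi_i$ and $\psi_i$. Hence the variance
of $\xi_i$ lies between two positive constants, and its mean, which is explicit, has
absolute value at most $C|\delta_i|$. By (\ref{eqn:lc}), the bounds in Definition
\ref{def:summands} hold with $g(x)=Ce^{-c|x|}$, $c_i=\E\xi_i$, and universal $\alpha$ and
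$\rho$.

It remains to supply the coins. The $\PG(1,z)$ density is an alternating sum
$\sum_j(-1)^ja_j$ with explicit decreasing terms \citep[\S3.1]{wps}. With the change of
representation placed at $2/\pi$, as it is there, both formulas for the terms give
\[
a_j/a_0\le(2j+1)e^{-\pi j(j+1)}.
\]
After changing variables to $\xi_i$, we thus have $a_0\le2f_i\le2g$. Compare a uniform
point of $[0,g(x)]$ with the partial sums. Term $j+1$ is needed with probability at most
$a_j/g$, so a coin costs $O(1)$.

Apply Theorem \ref{thm:main} to each remaining interval, with $Q_0=Cuu^T$. The numbers
of operations and queries add up to $O(1+D(\beta))$.
\end{proof}

\begin{corollary}
\label{cor:stationary}
Fix $p$, the prior and $\kappa>0$. Let $\hat\beta$ be the posterior mode, and suppose that
$|x_i|\le\kappa$ for all $i$, $|\hat\beta|\le\kappa$, and
$\sum_ix_ix_i^T\succeq nI_p/\kappa$. Given $\hat\beta$ and the $O(n^2)$ set-up, the
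expected cost of one transition of the stationary chain is bounded in $n$.
\end{corollary}

\begin{proof}
The negative log posterior is convex, and its Hessian lies between $cnI_p$ and $CnI_p$
on the unit ball about $\hat\beta$. At distance $t$ from $\hat\beta$, the posterior density
is therefore at most $Cn^{p/2}\exp(-cn\min\{t,t^2\})$. It follows that
$\E|\beta-\hat\beta|^2\le C/n$, while $D(\beta)\le\kappa^2n|\beta-\hat\beta|^2$.
\end{proof}

The simulated chain of coefficients has the same law as the usual one, so its
autocorrelations and convergence rates are unchanged.

\section{Comparing the samplers}
\label{sec:compare}

Adding up $n$ draws uses nothing but a generator for each summand. Theorem
\ref{thm:main} also uses coins at points of its own choosing, an envelope of finite
variance, and information about the means. None of the three can be omitted, even for
identically distributed scalar summands.

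\begin{proposition}
\label{prop:lower}
Let $g$ be bounded, even and integrable, with $g=1$ on $[-1,1]$. Let $\mathcal F$ be the
class of densities $f\le g$ with $f\ge1/4$ on $[-1,1]$. Consider exact samplers of the sum
of $n\ge4$ independent variables with density $f$, and count only their queries about $f$.
\begin{enumerate}
\item Suppose that $g$ has unbounded support. A sampler that works for all centered
  $f\in\mathcal F$, using only draws from $f$, needs at least $n$ draws on average for some
  $f$.
\item A sampler that works for all centered $f\in\mathcal F$, using the coins of (S1),
  needs at least
  \[
  c\int_{1<|x|\le\sqrt n}x^2g(x)\,dx
  \]
  coins on average for some $f$. Its cost is thus unbounded in $n$ if $\int x^2g=\infty$.
\item Let $1\le B\le n$. A sampler that works for all $f\in\mathcal F$, using coins and any
  estimator of the mean bounded by $\sqrt{B/n}$, needs at least $cB$ queries on average in
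  some instance. The order $1+B$ in Theorem \ref{thm:main} is therefore sharp.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f_0$ be uniform on $[-1,1]$, and let $N_0$ be the expected number of queries under
$f_0$. Suppose that the answer to every query under another density is within $\delta$,
in total variation, of its answer under $f_0$. Coupling the two runs until they first
differ shows that the outputs are within $\delta N_0$.

For item (1), let $f_\tau=(1-\tau)f_0+\tau h$, where the density $h$ is proportional to
$g\one\{|x|>2n\}$. For small $\tau$ this is a centered member of $\mathcal F$. The sum leaves
$[-n,n]$ with probability zero under $f_0$, and with probability at least
$n\tau(1-\tau)^{n-1}$ under $f_\tau$. Take $\delta=\tau$ and let $\tau\to0$.

For item (2), let $E=\{1<|x|\le\sqrt n\}$ and $f_\tau=(1-\tau\int_Eg)f_0+\tau g\one_E$. This
is again a centered member of $\mathcal F$ for small $\tau$, and we may take $\delta=C\tau$.
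Put $s=n^{-1/2}$ and $a=s^{-1}\sin s\ge1-1/(6n)$. At $\tau=0$, the sum $S$ satisfies
\[
-\frac d{d\tau}\E_\tau\cos(sS)=na^{n-1}\int_E(a-\cos sx)\,g(x)\,dx
\ge\frac5{36}\int_Ex^2g(x)\,dx .
\]
We have used $a^{n-1}\ge5/6$, and $1-\cos y\ge y^2/3$ for $|y|\le1$. By the coupling, the
left side is at most $CN_0$.

For item (3), take $f_\pm(x)=(1\pm x/\sqrt n)/2$ on $[-1,1]$, with means $\pm1/(3\sqrt n)$.
Let the estimator of the mean take the two values $\pm\sqrt{B/n}$. Under $f_\pm$ it is
positive with probability $1/2\pm1/(6\sqrt B)$. The Kullback--Leibler divergence between the
two instances is then at most $C/B$ for each query of either kind. By the chain rule, the
divergence between the outputs is at most $C/B$ times the expected number of queries under
$f_+$. On the other hand, the two laws of $S/\sqrt n$ are distinct for every $n$ and converge
to $N(\pm1/3,1/3)$. Their total variation distance, and hence their divergence, is bounded
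below.
\end{proof}

These bounds concern the dependence on $n$, the tails and the means. They say nothing about
the constant in Theorem \ref{thm:main}. Ours is dominated by the flattening stage, which waits
for an event whose probability may be as small as $\zeta^{Ck^3}$, and we have not made $k$
explicit. We do not know whether the cost can be made polynomial in the dimension.

\end{document}
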